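# Almost Everywhere Convergence of Nested Sunny Nonexpansive Retractions and Divergence of Viscosity Approximations in $L^p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Xu [Taiwanese J. Math. 11 (2007), 661-682] proved norm convergence of a hybrid viscosity method for nonexpansive mappings defined on a whole Banach space. In this paper we study almost everywhere convergence for such mappings on real $L^p$, $2<p<\infty$, without assuming linearity or order preservation. We prove that the sunny nonexpansive retractions onto any monotone sequence of fixed point sets with a common point satisfy a pointwise $p$-variation inequality, and hence converge almost everywhere. This is a nonlinear form of the martingale theorems of Doob and Lépingle. The variation exponent is optimal, and the convergence can fail for $1<p\le 2$. In the opposite direction, for each $p>2$ we construct an m-accretive operator with a zero whose resolvents and viscosity approximations converge in norm but diverge on a set of positive measure.

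*2020 Mathematics Subject Classification*: 47H09, 47H06, 47H25, 60G42.

*Key words and phrases*: Sunny nonexpansive retraction, Viscosity approximation, m-Accretive operator, Almost everywhere convergence, Variation inequality, Play operator.

## 1. Introduction

Let $X=L^p(\Omega,\mu)$ be a real Lebesgue space over a $\sigma$-finite measure, $1<p<\infty$. Throughout the paper we put

$$q=p-1,\qquad j(s)=|s|^{q}\operatorname{sign}s,\qquad \langle x,y\rangle=\int xy\,d\mu .$$

Thus $x\mapsto j(x)$ is the duality map of $X$ with gauge $t^q$. An operator $A$ in $X$ is accretive if $\langle y-y',j(x-x')\rangle\ge0$ whenever $y\in Ax$ and $y'\in Ax'$. It is m-accretive if, in addition, its resolvents $J_r=(I+rA)^{-1}$ are defined on all of $X$ for one, and hence for every, $r>0$. The resolvents are then nonexpansive, and their fixed point set is $\mathrm N(A)=A^{-1}(0)$.

Let $T:X\to X$ be nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$, and let $u\in X$. By theorems of Browder [6] for $p=2$ and of Reich [16] in general, the solutions of

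$$x_t=tu+(1-t)Tx_t,\qquad 0<t<1, \tag{1.1}$$

converge in norm to $Qu$ as $t\to0$, where $Q$ is the sunny nonexpansive retraction of $X$ onto $\mathrm{Fix}(T)$. Ceng and Xu [8] added a contraction $f$ and a perturbation $F$, and studied

$$x_t=t(u+f(x_t))+(1-t)[Tx_t-\theta_tF(Tx_t)], \tag{1.2}$$

$$x_{n+1}=\alpha_n(u+f(x_n))+(1-\alpha_n)[J_{r_n}x_n-\lambda_nF(J_{r_n}x_n)]. \tag{1.3}$$

Under their hypotheses, (1.2) converges in norm to the unique solution of $z=Q(u+f(z))$; see [8, Theorem 3.2 and (3.7)].

For linear $T$, (1.1) is an Abel mean and $Q$ is a contractive projection. In the linear theory, the norm convergence theorems have pointwise counterparts. Akcoglu [2] proved the pointwise ergodic theorem for positive contractions. For $p\ne2$, contractive projections are conditional expectations up to a change of density (Ando [3]), and monotone sequences of conditional expectations obey Doob's convergence theorem. Lépingle [13] sharpened that theorem to an $L^p$ bound, valid for $r>2$, on the pointwise $r$-variation

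$$V_r\big((s_n)\big)=\sup_{n_0<\dots<n_k}\Big(\sum_{i=1}^k|s_{n_i}-s_{n_{i-1}}|^r\Big)^{1/r}.$$

The nonlinear pointwise theorems in the literature rely on order structure. Ando and Amemiya [4] and Landers and Rogge [12] treated metric projections onto classes of functions measurable with respect to $\sigma$-fields and $\sigma$-lattices. Wittmann [18] obtained a pointwise ergodic theorem for a class of order-preserving operators. Krengel [11] showed that Cesàro means of order-preserving nonexpansive mappings can diverge pointwise.

Motivated by these works, we ask what survives for arbitrary nonexpansive mappings which, as in [8], are defined on the whole space. For $p>2$ the limits and the approximations behave differently.

In Section 3 we prove the following for $2<p<\infty$. If $Q_n$ are the sunny nonexpansive retractions onto a monotone sequence of fixed point sets, all containing a point $w$, then

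$$\big\|V_p\big((Q_nu)\big)\big\|\le c_p\|u-w\|,\qquad c_p=\Big(\frac{2^{p-2}p(p-1)}{p-2}\Big)^{1/2}. \tag{1.4}$$

In particular, $Q_nu$ converges almost everywhere. A corresponding bound holds for the limits of (1.2) when $f$ contracts pointwise. In contrast with the martingale case, $V_p$ cannot be replaced by $V_r$ for any $r<p$. For $1<p\le2$, even almost everywhere convergence can fail.

In Section 4 we show that, for every $p>2$, the approximations (1.1) and (1.3) can nevertheless diverge on a set of positive measure, even with $f=0$ and no perturbation. For $p\le 2$, such an example is obtained by making $x_t$ follow a divergent sequence of nested retractions. For $p>2$, inequality (1.4) rules this out, and a different construction is needed.

We use three ideas from earlier work. The closure of nonexpansive retracts under minimal points, and their description in $\ell_p^n$ by inequalities in two coordinates, go back to Beauzamy and Maurey [5] and to Davis and Enflo [9]. Proposition 2.1 is a functional form of that description. The play operator comes from the theory of hysteresis [10], and its relation to truncated variation is studied in [14]. The derivation of maximal inequalities from inequalities for single paths is in the spirit of [1].

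## 2. Preliminaries

We begin with two known results. For the first, see [7, 16]. For the second, see [8, Lemma 2.1].

**Lemma 2.1.** *Let $T:X\to X$ be nonexpansive and $C=\mathrm{Fix}(T)\ne\emptyset$. There is a unique sunny nonexpansive retraction $Q$ of $X$ onto $C$, and the solutions of (1.1) converge in norm to $Qu$ as $t\to0$. Moreover, $Qu$ is the unique $z\in C$ such that*

$$\langle u-z,j(z-y)\rangle\ge0,\qquad y\in C. \tag{2.1}$$

**Lemma 2.2.** *Let $0\le\delta_n\le(1-\alpha_n)\delta_{n-1}+\alpha_n\beta_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\beta_n\to0$. Then $\delta_n\to0$.*

By a *fixed point set* we always mean a nonempty set $\mathrm{Fix}(T)$ with $T:X\to X$ nonexpansive. A nonempty intersection of finitely many fixed point sets is again one. Indeed, by strict convexity it is the fixed point set of the average of the mappings.

Call $\Psi:\mathbb R^k\to\mathbb R$ a *mean* if it is nondecreasing in each variable and

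$$\Psi(as+b\mathbf 1)=a\Psi(s)+b,\qquad s\in\mathbb R^k,\ a,b\in\mathbb R .$$

A mean lies between the least and the greatest of its arguments, and it is 1-Lipschitz for the maximum norm. The median of three numbers is an example.

**Proposition 2.1.** *Let $p\neq2$, let $C$ be a fixed point set, and let $\Psi$ be a mean. If $y_1,\dots,y_k\in C$, then the function $\Psi(y_1,\dots,y_k)$, formed pointwise, belongs to $C$.*

*Proof.* Given weights $\lambda_i>0$, call the root $b$ of $\sum\lambda_ij(s_i-b)=0$ the barycenter of the numbers $s_i$. The pointwise barycenter $b$ of elements $y_i\in C=\mathrm{Fix}(T)$ is the unique minimizer of $\sum\lambda_i\|b-y_i\|^p$ over $X$. Since $Tb$ is also a minimizer, $b\in C$.

Let $\mathcal M$ be the set of means which map $C^k$ into $C$. It contains the coordinate functions and is closed under barycenters. It is therefore convex, because barycenters of two points are their convex combinations. By the Arzelà-Ascoli theorem and dominated convergence, it is compact for locally uniform convergence. So it suffices to show that, on any given finite set $S\subset\mathbb R^k$, $\Psi$ agrees with a member of $\mathcal M$. Since means commute with affine maps, we may assume that no element of $S$ is constant and that no two are related by $s'=as+b\mathbf 1$.

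Let $K\subset\mathbb R^S$ be the compact convex set of restrictions of members of $\mathcal M$. Put $v\oplus w=j^{-1}(j(v)+j(w))$, coordinatewise. If $z,z+v,z+w\in K$, their barycenter with weights $1,\tau^q,\tau^q$ equals $z+\tau(v\oplus w)+o(\tau)$ as $\tau\to0^+$. Hence every closed tangent cone of $K$ is closed under $\oplus$.

We also need the following observation.

$(*)$ If a vector $\nu$ has at least three nonzero entries, there are $v,w\in\nu^\perp$ with $\nu\cdot(v\oplus w)>0$.

Indeed, choose $v,w$ supported on three such entries, with $(\nu_iv_i)=(1,-1,0)$ and $(\nu_iw_i)=(1,0,-1)$. Then $\nu\cdot(v\oplus w)=2^{1/q}-2\neq0$, and we may replace $v,w$ by $-v,-w$.

Suppose that $K$ has empty interior. Its tangent cone at a relative interior point is then a proper subspace $E$. Take a nonzero $\nu\perp E$ with minimal support $I$. By minimality, the projection of $E$ onto $\mathbb R^I$ is the whole hyperplane $\nu^\perp\subset\mathbb R^I$. This projection is closed under $\oplus$, so $|I|\le2$ by $(*)$. But $\nu$ is constant on $K$, and $K$ contains the restrictions of the coordinate functions. Hence a nontrivial combination of at most two elements of $S$ is a constant vector, contrary to the choice of $S$.

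Thus $K$ has interior points. It is therefore the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [17, Theorem 18.8]. At such a point the tangent cone is a half-space. By $(*)$, the corresponding inequality has the form $ay(s)+a'y(s')\le c$, $y\in K$, for some $s,s'\in S$. Applying it to the coordinate functions gives $as\le c\mathbf 1-a's'$. Consequently

$$a\Psi(s)=\Psi(as)\le\Psi(c\mathbf 1-a's')=c-a'\Psi(s').$$

Hence the restriction of $\Psi$ to $S$ belongs to $K$. ∎

Now let $p>2$. For $s=(s_0,\dots,s_N)\in\mathbb R^{N+1}$ and $\rho>0$, define the play of radius $\rho$ by

$$y_0^\rho=s_0,\qquad y^\rho_n=\min\{\max\{y^\rho_{n-1},\,s_n-\rho\},\,s_n+\rho\},$$

and put

$$H_n(s_0,\dots,s_n)=\int_0^\infty(y_n^\rho-y_{n-1}^\rho)\,\rho^{p-3}\,d\rho,\qquad 1\le n\le N.$$

**Proposition 2.2.** *Let $p>2$.*

(i) *The function $H_n$ is continuous, nondecreasing in $s_n$, and nonincreasing in each of $s_0,\dots,s_{n-1}$. For $a,b\in\mathbb R$,*

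$$H_n(as+b\mathbf 1)=j(a)H_n(s),\qquad |H_n(s)|\le\frac{2}{p-2}\max_{m\le n}|s_m-s_0|^q .$$

(ii) *Let $\gamma>0$, and let $\phi:\mathbb R\to\mathbb R$ be continuous with $\phi(t)-\phi(t')\ge\gamma(t-t')$ for $t\ge t'$. Then*

$$\sum_{n=1}^N\phi(s_n)H_n(s)\ \ge\ \frac{2^{1-p}\gamma}{p(p-1)}V_p(s)^p-\frac{\phi(s_0)^2}{2\gamma(p-2)}V_p(s)^{p-2}. \tag{2.2}$$

*Proof.* (i) By induction,

$$|y_n^\rho-s_0|\le\Big(\max_{m\le n}|s_m-s_0|-\rho\Big)_+ . \tag{2.3}$$

Since $p>2$, this gives the convergence of the integral, the stated bound and continuity. Next,

$$y_n^\rho-y_{n-1}^\rho=(s_n-y^\rho_{n-1}-\rho)_+-(y^\rho_{n-1}-s_n-\rho)_+,$$

and $y_{n-1}^\rho$ is nondecreasing in $s_0,\dots,s_{n-1}$. This gives the monotonicity. For $a\ne0$, the play of radius $|a|\rho$ of $as+b\mathbf 1$ is $ay^\rho+b$, and a change of variable gives the homogeneity. The case $a=0$ is clear.

(ii) Fix $\rho$ and write $\Delta_n=y_n^\rho-y^\rho_{n-1}$. If $\Delta_n\ne0$, then $s_n=y_n^\rho+\rho\operatorname{sign}\Delta_n$. Hence

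$$\phi(s_n)\Delta_n\ge\phi(y^\rho_n)\Delta_n+\gamma\rho|\Delta_n|\ge\int_{y^\rho_{n-1}}^{y^\rho_n}\phi(t)\,dt+\gamma\rho|\Delta_n| .$$

With $d=y^\rho_N-s_0$, the integrals add up to at least $\phi(s_0)d+\gamma d^2/2\ge-\phi(s_0)^2/(2\gamma)$. By (2.3), they vanish when $\rho\ge V_p(s)$.

Let $n_0<\dots<n_k$ and $D_i=|s_{n_i}-s_{n_{i-1}}|$. Since $|y^\rho_n-s_n|\le\rho$, we have $\sum_n|\Delta_n|\ge\sum_i(D_i-2\rho)_+$. Therefore

$$\sum_n\phi(s_n)\Delta_n\ge\gamma\rho\sum_i(D_i-2\rho)_+-\frac{\phi(s_0)^2}{2\gamma}1_{\{\rho<V_p(s)\}} .$$

Multiply by $\rho^{p-3}$ and integrate, using

$$\int_0^\infty\rho^{p-2}(D-2\rho)_+\,d\rho=\frac{2^{1-p}D^p}{p(p-1)}.$$

Taking the supremum over $n_0<\dots<n_k$ yields (2.2). ∎

## 3. Nested Fixed Point Sets of Nonexpansive Mappings

We say that $f:X\to X$ is a *pointwise $\alpha$-contraction*, $0\le\alpha<1$, if $|f(x)-f(y)|\le\alpha|x-y|$ almost everywhere for all $x,y\in X$. The case $f=0$ of the following theorem is (1.4).

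**Theorem 3.1.** *Let $2<p<\infty$. Let $T_n:X\to X$, $n\ge1$, be nonexpansive mappings such that the sets $C_n=\mathrm{Fix}(T_n)$ increase or decrease with $n$ and have a common point $w$. Let $Q_n$ be the sunny nonexpansive retraction onto $C_n$, let $u\in X$, and let $f$ be a pointwise $\alpha$-contraction. Then the solutions of $z_n=Q_n(u+f(z_n))$ satisfy*

$$\big\|V_p\big((z_n)\big)\big\|\le\frac{c_p}{1-\alpha}\|u+f(w)-w\|, \tag{3.1}$$

*and the same bound holds for $\|\sup_n|z_n-w|\,\|$. Consequently $\{z_n\}$ converges almost everywhere and in norm.*

*Proof.* By monotone convergence, it is enough to prove the bounds for $z_1,\dots,z_N$. Reversing the order if necessary, we may assume that $C_1\subset\dots\subset C_N$. Put $z_0=w$ and $g_n=u+f(z_n)-z_n$. We claim that

$$\langle g_n,H_n(z_0,\dots,z_n)\rangle\ge0,\qquad 1\le n\le N. \tag{3.2}$$

For $\tau>0$, let $\Psi_\tau(s_0,\dots,s_n)$ be the root $t$ of

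$$j(s_n-t)=\tau H_n(s_0,\dots,s_{n-1},t). \tag{3.3}$$

As a function of $t$, the left side decreases strictly from $+\infty$ to $-\infty$, and the right side is continuous and nondecreasing. So the root exists and is unique. By Proposition 2.2(i), it is nondecreasing in every $s_m$ and commutes with affine maps. Thus $\Psi_\tau$ is a mean.

Since $z_0,\dots,z_n\in C_n$, Proposition 2.1 shows that $y_\tau=\Psi_\tau(z_0,\dots,z_n)$ belongs to $C_n$. From (2.1) and (3.3) we get

$$\langle g_n,H_n(z_0,\dots,z_{n-1},y_\tau)\rangle=\tau^{-1}\langle g_n,j(z_n-y_\tau)\rangle\ge0 .$$

The functions $H_n(z_0,\dots,z_{n-1},y_\tau)$ are dominated by a constant multiple of $\max_{m\le n}|z_m-z_0|^q$, which belongs to $L^{p/q}$. By (3.3), $y_\tau\to z_n$ pointwise as $\tau\to0$. Dominated convergence now gives (3.2).

For almost every $\omega$, the assignment $z_n(\omega)\mapsto f(z_n)(\omega)$, $0\le n\le N$, extends to an $\alpha$-Lipschitz function $\tilde f$ on $\mathbb R$. Apply (2.2) with $\phi(t)=t-\tilde f(t)-u(\omega)$ and $\gamma=1-\alpha$. Writing $V=V_p(z_0,\dots,z_N)\in X$, we obtain

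$$\frac{2^{1-p}\gamma}{p(p-1)}V^p\le\frac{g_0^2\,V^{p-2}}{2\gamma(p-2)}-\sum_{n=1}^Ng_nH_n(z_0,\dots,z_n)\quad\text{a.e.}$$

Integrating, and using (3.2) and Hölder's inequality, we find $\|V\|\le c_p\|g_0\|/\gamma$. This proves both bounds, because $V$ dominates $V_p(z_1,\dots,z_N)$ and $\max_n|z_n-w|$.

A real sequence of finite $p$-variation converges. Hence $\{z_n\}$ converges almost everywhere, and it converges in norm by domination. ∎

**Corollary 3.1.** *Let $2<p<\infty$, and let $A_1,A_2,\dots$ be m-accretive operators in $X$ with $C=\bigcap_i\mathrm N(A_i)\ne\emptyset$. Let $Q_n$ and $Q$ be the sunny nonexpansive retractions onto $\bigcap_{i\le n}\mathrm N(A_i)$ and $C$. Then, for every $u\in X$, $Q_nu\to Qu$ almost everywhere, and*

$$\sum_n\|Q_{n+1}u-Q_nu\|^p\le c_p^p\operatorname{dist}(u,C)^p. \tag{3.4}$$

*Proof.* Apply Theorem 3.1 with $f=0$ and $w\in C$. This gives (3.4) and the convergence. The mapping $u\mapsto\lim_n Q_nu$ is a nonexpansive retraction onto $C$. Passing to the limit in (2.1) with $y\in C$ identifies it with $Q$. ∎

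We next show that the exponents in Theorem 3.1 cannot be improved.

**Theorem 3.2.** (i) *If $2<p<\infty$ and $1\le r<p$, then (1.4) with $V_r$ in place of $V_p$ does not hold with any constant depending only on $p$ and $r$.*

(ii) *If $1<p\le2$, there are a finite measure space, a function $u\in L^p$ and decreasing fixed point sets containing $0$ such that $Q_nu$ diverges on a set of positive measure.*

*Proof.* Let $a$ be an atom of mass $m$, let $E$ be a set of finite measure disjoint from $a$, and let $\lambda>0$, $h\ge0$. The set $\{x:x(a)\le h\}$ is the fixed point set of a truncation. The set $\{x:x\ge\lambda x(a)-h\text{ on }E\}$ is the zero set of

$$Bx=-\psi_x+\frac{\lambda^q}{m}\Big(\int\psi_x\,d\mu\Big)1_a,\qquad \psi_x=(\lambda x(a)-h-x)_+1_E .$$

This mapping is Lipschitz. It is accretive because, with $v=x-x'$,

$$\langle Bx-Bx',j(v)\rangle=\int_E(\psi_x-\psi_{x'})\big(j(\lambda v(a))-j(v)\big)\,d\mu\ge0.$$

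So it is m-accretive. Hence any finite system of constraints of these two kinds defines a fixed point set containing $0$.

(i) Take atoms $a_1,\dots,a_N$ of mass $1/N$ and an atom $b$ of mass $1$. Let $u(a_i)=2$, $u(b)=0$ and $\kappa=N^{-1/p}$. Start with the constraints $x(a_i)\le1$ for all $i$. Then impose, one at a time,

$$x(b)\ge\kappa x(a_1),\quad x(a_1)\le0,\quad x(b)\ge\kappa x(a_2),\quad x(a_2)\le0,\ \dots$$

Just after $x(b)\ge\kappa x(a_i)$ is imposed, the retraction of $u$ is the point $z$ with $z(b)=\kappa$, $z(a_l)=0$ for $l<i$, and $z(a_l)=1$ for $l\ge i$. Indeed, let $y$ satisfy the constraints and put $d=1-y(a_i)\ge0$. Then $z(b)-y(b)\le\kappa d$, and

$$\langle u-z,j(z-y)\rangle\ge d^q/N-\kappa(\kappa d)^q=0.$$

After the next constraint, (2.1) shows that the values at $a_i$ and $b$ become $0$. Thus the $r$-variation at $b$ is at least $N^{1/r-1/p}$, while $\|u\|=2$.

(ii) For $p=2$, Menshov's theorem [15] provides an orthonormal system $(e_n)$ in $L^2[0,1]$ and $u=\sum c_ne_n\in L^2$ whose partial sums diverge almost everywhere. Take $C_n=\overline{\operatorname{span}}\{e_m:m>n\}$.

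For $p<2$, let $\Omega$ consist of $[0,1]$ and atoms $a_l$ of mass $2^{l(q-1)}$, $l\ge1$. Let $u=0$ on $[0,1]$ and $u(a_l)=2$. With $N=2^l$, divide $[0,1]$ into equal intervals $E_{l1},\dots,E_{lN}$. At step $(l,i)$, in lexicographic order, add the constraints

$$Nx(a_l)\le N-i+1,\qquad x\ge Nx(a_l)-(N-i)\ \text{ on }E_{li},\qquad x(a_{l'})\le0\ \ (l'<l).$$

Let $z$ equal $1_{E_{li}}$ on $[0,1]$, $(N-i+1)/N$ at $a_l$, $0$ at the earlier atoms and $2$ at the later ones. Then $z$ satisfies all the constraints imposed so far. Suppose that $y$ satisfies them too, and put $d=z(a_l)-y(a_l)\ge0$. Then $z-y\le Nd$ on $E_{li}$, so

$$\langle u-z,j(z-y)\rangle\ge N^{q-1}d^q-N^{-1}(Nd)^q=0 .$$

Hence $z$ is the retraction of $u$. These functions diverge almost everywhere on $[0,1]$. ∎

## 4. Resolvents of m-Accretive Operators

In this section we show that neither conclusion of Corollary 3.1 extends to the curve (1.1). The first lemma lets us prescribe the curve approximately at a sequence of parameters.

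**Lemma 4.1.** *Let $K$ be an order interval of $X$ containing $0$, let $u\in X$, and let $w_n\in K$, $n\ge1$. Let $B_n:K\to X$ be Lipschitz and accretive, with*

$$B_n0=0,\qquad B_nw_m=0\quad(m>n).$$

*Let $S\subset(0,1)$ satisfy $\inf S=0$. Then there are an m-accretive operator $A$ with $0\in A0$ and numbers $t_n\in S$ decreasing to $0$ such that the solutions of (1.1) with $T=J_1$ satisfy*

$$\|x_{t_n}-w_n\|\le\|w_n+B_nw_n-u\|+2^{-n}.$$

*Proof.* Put $t_0=1$, and choose $t_n\in S$ successively so that

$$t_n\le t_{n-1}/2,\qquad t_n\operatorname{Lip}(B_n)\le2^{-n-1},\qquad t_n\sup_{x\in K}\|B_nx\|\le2^{-n-2}t_{n-1}.$$

Then $B=\sum t_nB_n$ has Lipschitz constant at most $1/2$. Let $P$ be the pointwise truncation onto $K$. For $v\in X$, let $Tv$ be the fixed point of the contraction $x\mapsto P(v-Bx)$ of $K$.

Both $P$ and $I-P$ act pointwise by nondecreasing functions. Hence, for $x=Tv$ and $x'=Tv'$,

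$$\langle(v-x)-(v'-x'),j(x-x')\rangle\ge\langle Bx-Bx',j(x-x')\rangle\ge0 .$$

So $A=T^{-1}-I$ is m-accretive, $T=J_1$, and $0\in A0$.

Put $v_n=w_n+Bw_n$, so that $Tv_n=w_n$. The $(1-t_n)$-contraction $x\mapsto t_nu+(1-t_n)Tx$ moves $v_n$ by $\|Bw_n+t_n(w_n-u)\|$. Therefore

$$\|x_{t_n}-v_n\|\le\|t_n^{-1}Bw_n+w_n-u\|.$$

Finally, $Bw_n=\sum_{m\ge n}t_mB_mw_n$. This gives $\|t_n^{-1}Bw_n-B_nw_n\|\le2^{-n-2}$ and $\|v_n-w_n\|\le2^{-n-1}$, and the estimate follows. ∎

We build the mappings $B_n$ mainly from finite-dimensional pieces. A mapping $G$ from a convex subset of $\mathbb R^d$ into $\mathbb R^d$ is called an *accretive field* if

$$(G(x)-G(x'))\cdot j(x-x')\ge0,$$

where $j$ acts coordinatewise. Suppose that the coordinates are the values of a function at atoms of masses $m_i$. Then the mapping with values $G_i/m_i$ at these atoms, and $0$ elsewhere, is accretive in $X$, whatever the masses are. We call $G_i$ the *force* on the $i$th atom.

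A locally Lipschitz field is accretive if $\dot G\cdot j(h)\ge0$ almost everywhere along each segment, where $h$ is the direction of the segment and the dot over $G$ denotes the derivative along it.

The basic example is a *lever*

$$x\mapsto\psi(\nu\cdot x)\,j(\nu),$$

where $\psi$ is nondecreasing and $\nu$ has at most two nonzero entries. It is accretive because $\nu_1h_1+\nu_2h_2$ and $j(\nu_1h_1)+j(\nu_2h_2)$ have the same sign.

The next lemma is the main device of the construction. In it, $|\cdot|$ denotes the maximum norm.

**Lemma 4.2.** *Let $z^0,g\in\mathbb R^d$ satisfy $g\cdot j(z^0)>0$, and let $\eta>0$. There are $\xi_0\in(0,1)$ and a locally Lipschitz accretive field*

$$G=(G_0,G'):(0,\infty)\times\mathbb R^d\to\mathbb R\times\mathbb R^d$$

*such that $G(\xi,z)=0$ whenever $|z|\le\xi$, and $|G'(\xi_0,z^0)-g|\le\eta$.*

*Proof.* Put $\pi(h)=h\cdot j(z^0)/\|z^0\|_p^p$. By Hölder's inequality, $(h-\pi(h)z^0)\cdot j(h)\ge0$, with equality only on $\mathbb Rz^0$. At the nonzero points of that line, $\pi(h)\,g\cdot j(h)>0$. By compactness of the unit sphere, for large $\Lambda$ the linear map $Wh=\pi(h)g+\Lambda(h-\pi(h)z^0)$ satisfies

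$$Wz^0=g,\qquad Wh\cdot j(h)\ge\gamma|h|^p$$

for some $\gamma>0$. Define

$$r=|z|/\xi,\qquad Y(\xi,z)=\big(-2^{-p}\gamma\,|z|^p\xi^{-q},\ Wz\big).$$

Consider a segment with direction $(\sigma,h)$, and put $\zeta=r|\sigma|$ and $v=\max\{|h|,\zeta\}$. At almost every point of the segment, the derivative of $|z|$ has modulus at most $|h_i|$, where $i$ is an index with $|z_i|=|z|$. Young's inequality gives $p|h|\zeta^q\le2^q|h|^p+\frac q2\zeta^p$. Hence

$$\dot Y\cdot j(\sigma,h)\ge\gamma|h|^p+2^{-p}\gamma\big(q\zeta^p-p|h|\zeta^q\big)\ge c_0v^p$$

for a constant $c_0>0$. For a constant $C_0$ we also have

$$|Y\cdot j(\sigma,h)|\le C_0|z|v^q,\qquad |z|\,|\dot r|\le r(|h_i|+\zeta).$$

Let $\varepsilon=c_0/(2C_0)$, and put

$$\vartheta(r)=\begin{cases}0,& r\le2,\\ (r-2)^p,& 2\le r\le3,\\ (r/3)^\varepsilon,& r\ge3.\end{cases}$$

The field $Z=\vartheta(r)Y$ satisfies

$$\dot Z\cdot j(\sigma,h)\ge c_0\vartheta(r)v^p-C_0\,r\vartheta'(r)(|h_i|+\zeta)v^q. \tag{4.1}$$

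On the sets $\{r=2\}$ and $\{r=3\}$ we have $\dot r=0$ almost everywhere, so the last term may be omitted there. The right side of (4.1) vanishes for $r<2$. It is nonnegative for $r>3$, where $r\vartheta'=\varepsilon\vartheta$. For $2<r<3$ we have $r\vartheta'\le3p(r-2)^q$, and Young's inequality bounds the right side below by $-C_1(|h_i|^p+|\sigma|^p)$, for a constant $C_1$.

To compensate, let $D$ be the sum of the levers

$$(\pm z_l-k\xi)_+\,(-k^q,\pm \mathbf e_l),\qquad 1\le l\le d,\quad k=1,2,$$

taken with both signs, where $\mathbf e_l$ are the unit vectors. It vanishes for $|z|\le\xi$, and its $z$-components are bounded by $2|z|$. Where $r>2$, the two levers with $l=i$ and with the sign of $z_i$ are both active. Hence

$$\dot D\cdot j(\sigma,h)\ge\sum_{k=1}^2(\pm h_i-k\sigma)\big(j(\pm h_i)-j(k\sigma)\big)\ge c_1(|h_i|^p+|\sigma|^p)$$

with $c_1>0$, because the sum is $p$-homogeneous and vanishes only for $h_i=\sigma=0$.

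Thus $Z+(C_1/c_1)D$ is accretive. Divide it by $\vartheta(|z^0|/\xi_0)$, which tends to infinity as $\xi_0\to0$. For small $\xi_0$, the resulting field $G$ has the required properties. ∎

We can now prove the main result of this section.

**Theorem 4.1.** *Let $2<p<\infty$, and let $S\subset(0,1)$ satisfy $\inf S=0$. There are an m-accretive operator $A$ in $L^p[0,2]$ with $0\in A0$, a bounded function $u$, and numbers $t_n\in S$ decreasing to $0$ such that the solutions of (1.1) with $T=J_1$ satisfy*

$$\limsup_{n\to\infty}x_{t_n}=1,\qquad\liminf_{n\to\infty}x_{t_n}=0\qquad\text{a.e. on }[0,1]. \tag{4.2}$$

*The same holds for the resolvents $J_{1/t_n}u$. Moreover, $\sum_n\|x_{t_{n+1}}-x_{t_n}\|^p=\infty$.*

*Proof.* We first work on the union of $[0,1]$ and countably many atoms, grouped into finite blocks. We shall apply Lemma 4.1 to a sequence which, on $[0,1]$, runs through the indicators of the intervals of successive partitions. Put $\Gamma=(2p)^p$.

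**Step 1. The atoms of one block.** Take $s\in(0,1/3)$ and integers $R,L,M\ge2$. Set

$$\kappa=3s^2,\qquad\sigma=\frac1{RLM},\qquad\beta=\frac{(\Gamma+1)\sigma}{s^p}.$$

For $1\le k\le R$, $1\le l\le L$ and $1\le i\le M$, the block contains the following atoms.

| atom | mass | value of $u$ |
|---|---|---|
| $a_{li}$ and $b_{li}$ | $\beta$ each | $1$ |
| $c_{kli}$ | $s\sigma$ | $0$ |
| $d_k$ | $M\beta s^q$ | $2$ |
| $e_{kl}$ | $3M\beta\kappa^q$ | $2$ |

On $[0,1]$ we put $u=0$. The total mass of the block is

$$s+(\Gamma+1)\Big(\frac2{Rs^p}+\frac1{Ls}+3^ps^{p-2}\Big). \tag{4.3}$$

This does not depend on $M$. Since $p>2$, it can be made arbitrarily small by choosing first $s$, and then $R$ and $L$.

**Step 2. The states.** The block has one stage for each triple $(k,l,i)$, in lexicographic order. Divide $[0,1]$ into intervals $E_{kli}$ of length $\sigma$. We use the name of an atom also for the value of a function at that atom. The state at stage $(k,l,i)$ equals $1_{E_{kli}}$ on $[0,1]$ and vanishes on all other blocks. On the present block it is defined as follows.

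- $(a_{li},b_{li})=(s,-s)$. We call this pair *active*.
- $(a_{li'},b_{li'})=(0,-\kappa)$ for $i'<i$. We call these pairs *lowered*.
- All other pairs equal $(0,0)$. We call them *resting*.
- $c_{kli}=1$, and the other $c$-atoms have value $0$.
- $d_{k'}=1$ for $k'\ge k$, and $d_{k'}=0$ otherwise.
- $e_{k'l'}=1$ for $(k',l')\ge(k,l)$ lexicographically, and $e_{k'l'}=0$ otherwise.

List the states of the first block, then those of the second, and so on. Call the resulting sequence $v_1,v_2,\dots$.

**Step 3. The forces.** Fix $n$, corresponding to stage $(k,l,i)$ of some block. We want $B_nv_n$ to be close to $u-v_n$. At an atom of mass $m$, this asks for the force $m(u-v_n)$. We use three kinds of terms.

(a) *The interval.* With $c=c_{kli}$, take the mapping which equals $c^p(x-2)$ on $E_{kli}$, exerts the force $\Gamma\sigma c$ on $c_{kli}$, and vanishes elsewhere. It is Lipschitz and accretive on the set where $0\le c\le1$ and $0\le x\le1$ on $[0,1]$. Indeed, along a segment with direction $h$, its derivative paired with $j(h)$ is at least

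$$\int_{E_{kli}}\big(c^p|h|^p-2p\,|\dot c|\,c^q|h|^q\big)+\Gamma\sigma|\dot c|^p\ge0 .$$

At $v_n$ it equals $-1=u-v_n$ on $E_{kli}$. It vanishes at $0$ and at all later states, since there $c=0$.

(b) *The active pair.* Let $z=(a_{li},\,b_{li}+\kappa,\,c_{kli})$. At $v_n$ this equals $z^0=(s,\kappa-s,1)$. After (a), the force still needed on these three atoms is $\sigma g$, where

$$g=\Big(\frac{\beta}{\sigma}(1-s),\ \frac\beta\sigma(1+s),\ -\Gamma-s\Big).$$

Both $z^0$ and $g$ depend only on $p$ and $s$. Since $(1-3s)^q\le1-3s$,

$$g\cdot j(z^0)\ge\frac\beta\sigma s^q\big[(1-s)-(1+s)(1-3s)\big]-\Gamma-s\ge1-s>0 .$$

For a number $\eta>0$ to be fixed later, take $G$ and $\xi_0$ from Lemma 4.2. Put $\xi=\xi_0+1-e_{kl}$. Exert the force $\sigma G'(\xi,z)$ on the three atoms and the force $-\sigma G_0(\xi,z)$ on $e_{kl}$. This defines an accretive field.

At $0$ and at every later state, one of two cases occurs:

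$$e_{kl}=1\ \text{ and }\ z=0,\qquad\text{or}\qquad e_{kl}=0\ \text{ and }\ |z|\le s. \tag{4.4}$$

So the field vanishes at all these points. Since $G$, $\xi_0$ and $\beta/\sigma$ do not depend on $M$, we can choose $M$ so large that

$$\sigma|G_0(\xi_0,z^0)|\le M\beta\kappa^q. \tag{4.5}$$

(c) *The remaining atoms.* Each inequality in the following list has the form $\nu\cdot x\le\nu\cdot v_n$, and it holds at $0$ and at every later state. Each $\nu$ is nonnegative and is supported on at most two atoms, at which $u>0$. To each inequality we assign a force which is a nonnegative multiple of $j(\nu)$.

- For each resting pair, $a+b\le0$, with force $\beta(1,1)$.
- For each lowered pair, $a+sd_k\le s$, with force $\beta(1,s^q)$. This holds at later states because $a=0$ as long as $d_k=1$, and $a\le s$ always.
- For each lowered pair, $b+\kappa e_{kl}\le0$, with force $\beta(1+\kappa)(1,\kappa^q)$. This holds at later states because $b=-\kappa$ as long as $e_{kl}=1$, and $b\le0$ always.
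- For each $d$-atom and $e$-atom of the present block, and each atom of an earlier block at which $u>0$, the inequality $x\le v_n$ at that atom, with the force still needed there.

The first three items supply exactly the forces required on the resting and lowered pairs. We check that the forces in the last item are nonnegative. For earlier blocks this is clear. On a $d$-atom or an $e$-atom of the present block, the required force is at least its mass. The other terms exert at most $M\beta s^q$ on $d_k$. By (4.5), they exert at most $2M\beta\kappa^q+M\beta\kappa^q$ on $e_{kl}$. These two bounds are the masses of $d_k$ and $e_{kl}$. The other terms exert no force on the remaining $d$-atoms and $e$-atoms.

**Step 4. The mappings $B_n$.** Put $w_n=v_n+\tau_n1_{\{u>0\}}$. Here the numbers $\tau_n>0$ decrease strictly to $0$, and $\tau_n\le\xi_0/2$ for the $\xi_0$ of the block containing stage $n$.

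For each $\nu$ in (c), the number $\nu\cdot w_n$ is strictly greater than both $0$ and $\sup_{m>n}\nu\cdot w_m$. Hence there is a Lipschitz lever which vanishes at $0$ and at all $w_m$, $m>n$, and which exerts the assigned force at $w_n$.

Let $B_n$ be the sum of the mappings given by these levers and by (a) and (b). Let $K$ be the order interval of functions with values

- in $[0,1]$ on the unit interval and at the $c$-atoms,
- in $[0,1+\xi_0/2]$ at the $e$-atoms, with the $\xi_0$ of their block,
- in $[-2,2]$ at all other atoms.

Then $0$ and all $w_n$ belong to $K$, and each $B_n$ is Lipschitz and accretive on $K$. The shifts $\tau_m$ do not affect (a). The field in (b) still vanishes at $w_m$ for $m>n$. Indeed, in the first case of (4.4) we have $|z|=\tau_m\le\xi_0-\tau_m=\xi$, and in the second case $|z|<1\le\xi$. Thus $B_n0=0$ and $B_nw_m=0$ for $m>n$.

**Step 5. The errors.** The error $w_n+B_nw_n-u$ has three sources.

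The first is the tolerance $\eta$ in (b). The three atoms concerned have mass at least $s\sigma$, so the $p$th power of the norm of this error is at most $3s^{-q}\eta^p\sigma$. Summed over the $1/\sigma$ stages of the block, this is at most $3s^{-q}\eta^p$, independently of $M$.

The second is the restriction of $u$ to the later blocks, on which $B_n$ exerts no force. The $p$th power of its norm is at most $2^p$ times their total mass.

The third is the shift $\tau_n$. Its effect tends to $0$ with $\tau_n$, by the continuity of $G$.

Choose the blocks successively. For the $m$th block, first choose $s,R,L$ so that its mass (4.3) is at most $2^{-m}/(1+N_m)$, where $N_m$ is the number of stages in the earlier blocks. Next choose $\eta$ with $3s^{-q}\eta^p\le2^{-m}$, and then $M$ satisfying (4.5). After all blocks are fixed, take the numbers $\tau_n$ small enough. We obtain

$$\sum_n\|w_n+B_nw_n-u\|^p<\infty .$$

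By Lemma 4.1, $\sum_n\|x_{t_n}-w_n\|^p<\infty$, and so $x_{t_n}-w_n\to0$ almost everywhere. During each block, the restrictions of $w_n$ to $[0,1]$ run through the indicators of a partition. This gives (4.2). Each block contributes at least $1$ to $\sum\|w_{n+1}-w_n\|^p$, and hence $\sum\|x_{t_{n+1}}-x_{t_n}\|^p=\infty$.

For the resolvents, note that $y=Tx_t$ satisfies $t(u-y)=x_t-y\in Ay$. Thus $x_t=tu+(1-t)J_{1/t}u$, and (4.2) holds for $J_{1/t_n}u$ as well.

Finally, the atoms have total mass at most $1$. After adding an atom with $u=0$ if necessary, identify them with intervals partitioning $(1,2)$. Let $\mathbb E$ be the conditional expectation on $L^p[0,2]$ which averages over these intervals and is the identity on $[0,1]$. Replacing $T$ by $T\mathbb E$ does not change $x_t$. Since $\langle v-\mathbb Ev,j(y)\rangle=0$ for $y$ in the range of $\mathbb E$, the operator $(T\mathbb E)^{-1}-I$ is m-accretive in $L^p[0,2]$, and $0$ is one of its zeros. ∎

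The freedom in the choice of $S$ carries the divergence over to the explicit method (1.3) with $f=0$, $\lambda_n=0$ and $r_n=1$.

**Corollary 4.1.** *Let $2<p<\infty$, and let $\alpha_n\in(0,1)$ satisfy*

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad|\alpha_n-\alpha_{n-1}|/\alpha_n^2\to0;$$

*for instance, $\alpha_n=(n+2)^{-1/2}$. There are an m-accretive operator $A$ in $L^p[0,2]$ with $0\in A0$ and a bounded function $u$ such that the iterates*

$$x_0=u,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)J_1x_n$$

*converge in norm to a zero of $A$, but diverge almost everywhere on $[0,1]$.*

*Proof.* Let $T=J_1$, where $A$ is any m-accretive operator with $0\in A0$, and let $y_n$ solve (1.1) with $t=\alpha_n$. Then $\|y_n\|\le\|u\|$, and subtracting the equations for $y_n$ and $y_{n-1}$ gives

$$\|y_n-y_{n-1}\|\le2\|u\|\,|\alpha_n-\alpha_{n-1}|/\alpha_n.$$

Also, $\|x_{n+1}-y_n\|\le(1-\alpha_n)\|x_n-y_n\|$. It follows that $\|x_{n+1}-y_n\|\le\delta_n\|u\|$, where

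$$\delta_0=2,\qquad\delta_n=(1-\alpha_n)\delta_{n-1}+2|\alpha_n-\alpha_{n-1}|/\alpha_n .$$

The numbers $\delta_n$ do not depend on $A$ or $u$, and they tend to $0$ by Lemma 2.2. Norm convergence follows from Lemma 2.1.

Choose $n_1<n_2<\cdots$ such that $\alpha_{n_k}$ decreases strictly and $\sum_k\delta_{n_k}<\infty$. Apply Theorem 4.1 with $S=\{\alpha_{n_k}:k\ge1\}$. Then $x_{n_k+1}-y_{n_k}\to0$ almost everywhere, while $\{y_{n_k}\}$ diverges almost everywhere on $[0,1]$. ∎

**Remark 4.1.** For $1<p\le2$, divergence of (1.1) follows directly from Theorem 3.2(ii). With the retractions of that theorem, put

$$T_n=I-\sum_{m\le n}\lambda_m(I-Q_m),\qquad T=\lim_n T_n,$$

where $0<\lambda_m\le2^{-m}$. Then $\mathrm{Fix}(T_n)=C_n$. Once $\lambda_1,\dots,\lambda_n$ are chosen, Lemma 2.1 gives $t_n<1/n$ at which the curve of $T_n$ is within $2^{-n}$ of $Q_nu$. At $t_n$, the curves of $T$ and $T_n$ differ by at most $2\|u\|t_n^{-1}\sum_{m>n}\lambda_m$. This is at most $2^{-n}$ if the later $\lambda_m$ are small enough. Hence $x_{t_n}-Q_nu\to0$ almost everywhere. Together with Theorem 4.1, this shows that there is no $p\in(1,\infty)$ for which (1.1) converges almost everywhere for all nonexpansive mappings with a fixed point.

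**Remark 4.2.** Theorem 3.1 concerns the exact limits of the viscosity method, and Theorem 4.1 concerns parameters prescribed in advance. We do not know whether, for $p>2$, some rule which selects the parameters from the computed iterates gives almost everywhere convergence to $Qu$ for every nonexpansive $T:X\to X$ with a fixed point.
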